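# Universality for Heilbronn's Problem with Prescribed Points, in Simple Polygons and in Convex Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three versions of Heilbronn's problem of maximizing the smallest triangle area or simplex volume: in the unit right triangle with finitely many rational points prescribed, in a rational simple polygon, and for $d+2$ points in a rational convex polytope of variable dimension $d$. We prove a universality theorem for each. Deciding whether the optimum reaches a given rational number is complete for the existential theory of the reals, hence NP-hard. Every nonempty compact semialgebraic set is homeomorphic to the set of optimal configurations of some instance, and every real number field is generated by the optimal value of some instance. For the first two statements, star-shaped polygons suffice. The results do not cover planar convex regions without prescribed points.

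## 1 Introduction

Heilbronn's triangle problem asks how large the smallest triangle spanned by $n$ points of a region can be. For a fixed convex region and large $n$, the optimum lies between $n^{-2+c}$, for some $c>0$ [10], and $n^{-7/6+o(1)}$ [5].

Work on exact optima concerns small $n$. Sudermann-Merx [11] solved the cases $n\le8$, within solver tolerance, in the unit right triangle $\mathcal T=\{x\ge0,\ y\ge0,\ x+y\le1\}$. One of the models used there prescribes three of the points. The optima for $n=5,6$ form continuous families, and the septic proposed for $n=8$ by Chen, Zeng and Zhou [4] is shown in [11] to have Galois group $S_7$. See [12] for the square, [13] for current records and [14] for the local structure of optima. These findings raise three questions. How hard is exact certification? What can a family of optima look like? Which algebraic numbers can be optimal values?

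Here we answer these questions for three problems. The classical setting has no prescribed points, is convex and is planar, and each problem gives up one of these features.

- **(T)** Given a finite set $F\subset\mathcal T\cap\mathbb Q^2$ and an integer $m$, add $m$ points of $\mathcal T$ to $F$.
- **(R)** Given a simple polygon $R$ with rational vertices and an integer $n$, place $n$ points in $R$.
- **(K)** Given a $d$-dimensional polytope $K\subset\mathbb R^d$ as the convex hull of rational points, place $d+2$ points in $K$.

The objective is the smallest area of a triangle, or in (K) the smallest volume of a $d$-simplex, spanned by the resulting points. We write $\Delta$ for its maximum. The integers $m,n$ are given in unary. Configurations are unordered and carry the Hausdorff metric. The class $\exists\mathbb R$ contains NP and consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities.

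**Theorem 1 (Universality).** *The following hold for each of* (T), (R) *and* (K).

*(a) Deciding whether $\Delta$ is at least a given rational number is $\exists\mathbb R$-complete.*

*(b) Every nonempty compact semialgebraic set is homeomorphic to the set of optimal configurations of an instance with rational $\Delta$.*

*(c) For every real algebraic number $\alpha$, some instance has $\Delta=q\alpha+q'$ with $q,q'\in\mathbb Q$ and $q\ne0$.*

*For* (R), *parts (a) and (b) hold already for star-shaped polygons.*

By (c), the Galois group of any irreducible rational polynomial with a real root occurs for some optimal value. In (K) the number $d+2$ is the threshold. For $d+1$ points, which is the largest simplex problem [6], an optimum is attained at vertices, so $\Delta$ is rational and the decision problem lies in NP.

The closest hardness result we know in the plane concerns selecting points in general position from a finite set [7]. Statements like Theorem 1 go back to Mnëv [9]. From work on art galleries and packings [1, 2] we borrow variables that slide on segments, tiny ranges, equations split into two inequalities, and squaring by inversions. Section 5 uses Valiant's encoding of polynomials by determinants [15]. Two further difficulties arise here. All configurations far from the intended one must be excluded (Section 2). Also, the encoding of equations (Section 3) works only at a rational threshold, so irrational optimal values need a different construction (Section 4).

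## 2 Preliminaries

### 2.1 Local problems

We use two known facts.

**(E)** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[\frac12,2]$ [1].

**(S)** Every compact semialgebraic set is homeomorphic to a finite simplicial complex [3, Thm. 9.2.1]. Such a complex is the subset of $[0,1]^k$ given by $\sum x_i=1$ and $\prod_{i\in I}x_i=0$ for all non-faces $I$.

Let $\|\cdot\|$ be the maximum norm, and let $D(p,q,r)=\det(q-p,r-p)$ be twice the signed area. A list of points is *$\delta$-admissible* if $|D|\ge\delta$ for all its triples.

A *skeleton* is a list of $N\ge3$ distinct points $c_1,\dots,c_N$, each declared a *site* or a *pin*. A *local problem* consists of $\delta>0$ and points $a_1,\dots,a_N$, with $a_j$ rational for every pin. It is *$\rho$-close* to the skeleton if $\delta\le\rho$ and $\|a_j-c_j\|\le\rho$ for all $j$. Its *solutions* are the $\delta$-admissible lists $(p_1,\dots,p_N)$ with
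$$p_j=a_j\ \text{ for pins},\qquad \|p_j-a_j\|\le\delta^2\ \text{ for sites}.$$
It is *centred* if every solution satisfies $\|p_j-a_j\|\le\delta^5$ for all $j$.

Implied constants may depend on the skeleton but not on $\delta$. For rational data, the constructions of this section and the next take polynomial time. Indeed, each generic choice avoids polynomially many values and can be made on a grid of polynomial size. Each smallness condition involves polynomially many rational expressions of bounded degree in the data, so a number of polynomial bit length meets it.

### 2.2 Confinement in the unit triangle

Two points exclude all others from a strip around their line (see, e.g., [13]). We cover $\mathcal T$ by such strips, leaving one tiny hole for each point of the local problem.

**Proposition 2 (Confinement by prescribed points).** *For every skeleton with $m$ sites there are $\rho>0$ and a rational affine bijection $\varphi$ with the following property. For every centred $\rho$-close local problem there is a finite set $F\subset\mathcal T\cap\mathbb Q^2$ whose $\delta'$-admissible extensions by $m$ points of $\mathcal T$ are exactly the sets $F\cup\varphi(p)$ with $p$ a solution. Here $\delta'=|\det\varphi|\,\delta$.*

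*Proof.* *Step 1: the strips.* Take as coordinates two independent, nearly equal rational linear forms that order the skeleton strictly and in the same way. After scaling and translating, this gives a map $\varphi$ such that, for small $\rho$ and after renumbering, the images of the $a_j$ satisfy
$$0<x_1<\dots<x_N<\tfrac14,\qquad 0<y_1<\dots<y_N<\tfrac14 .$$
Denote these images again by $a_j=(x_j,y_j)$, and add $a_0=-a_1/2$ and $a_{N+1}=(0.55,0.55)$. Put $\eta=\delta^3$ and $\ell_j(x,y)=x+j\theta y$, where $\theta\le1/(100N)$ is a small positive rational fixed before $\rho$. Define
$$U_j=\{p:\ \ell_j(a_j)+\eta<\ell_j(p)<\ell_j(a_{j+1})-\eta\},\qquad 0\le j\le N,$$
and define $U_j'$ in the same way with the roles of $x$ and $y$ exchanged.

*Step 2: the holes.* Each $\ell_j$ increases along $a_0,\dots,a_{N+1}$, so points within $\eta/2$ of $a_1,\dots,a_N$ lie in no strip.

Conversely, let $p=(x,y)\in\mathcal T$ lie in no strip. By symmetry assume $x\le\frac12$. Let $j$ be the least index with $\ell_j(p)<\ell_j(a_{j+1})-\eta$; the index $N$ qualifies. Since $p\notin U_j$, we have $\ell_j(p-a_j)\le\eta$, which forces $j\ge1$. Minimality gives $\ell_{j-1}(p-a_j)\ge-\eta$. Hence
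$$y-y_j\le2\eta/\theta,\qquad |x-x_j|\le\eta+N\theta|y-y_j|.$$
In particular $y\le\frac12$, so the second family gives an index $i$ with
$$x-x_i\le2\eta/\theta,\qquad |y-y_i|\le\eta+N\theta|x-x_i|.$$
Both $x_j-x_i$ and $y_i-y_j$ are now at most $\eta+N\theta+2\eta/\theta$, which is smaller than every gap between consecutive coordinates. Thus $i=j$, and then $\|p-a_j\|\le2\eta$.

*Step 3: generating the strips.* Take two points on the centre line of $U_j$ that differ by $\lambda(-j\theta,1)$. Together with $p$ they give $|D|=\lambda|\ell_j(p)-\ell|$, where $\ell$ is the value of $\ell_j$ on that line. For a suitable $\lambda=O(\delta)$, the set where $|D|<\delta'$ is exactly $U_j$.

As $\theta,\rho\to0$, the centre lines tend to distinct vertical lines with abscissae in $(0,0.4)$, which miss the image of the skeleton. On each of these choose a point with ordinate in $(0.56,0.59)$, and do the symmetric thing for the second family. Make these choices in advance and successively, avoiding every line through two skeleton images or earlier choices. Place the generating pairs near the chosen points.

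For small $\theta$ and $\rho$, each pair lies in $\mathcal T$ and in no strip but its own. Let $F$ consist of these pairs and the pins $a_j$. If the data are irrational, perturb the pairs to rational points so that the strip boundaries move by less than $\eta/100$ within $\mathcal T$. The conclusions of Step 2 are unaffected.

*Step 4: counting.* In a $\delta'$-admissible extension, each new point lies within $2\eta$ of some $a_j$. Two points near the same $a_j$ would give $|D|\le8\eta<\delta'$. The pins occupy their own holes, so the $m$ new points occupy the holes of the $m$ sites, one each. Applying $\varphi^{-1}$ gives a solution.

Conversely, the image of a solution lies within $O(\delta^5)\le\eta/2$ of the $a_j$ and so avoids all strips. This settles the triples containing a whole generating pair. Every other triple containing a generating point is close to a fixed non-collinear triple, so it has $|D|>\delta'$. ∎

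### 2.3 Confinement in a star-shaped polygon

**Proposition 3 (Confinement by a polygon).** *For every rational skeleton there is $\rho>0$ with the following property. For every centred $\rho$-close local problem with rational data, there are a rational star-shaped polygon $R$ and a set $E$ of $3N$ points such that the $\delta$-admissible $4N$-point subsets of $R$ are exactly the sets $E\cup p$ with $p$ a solution.*

*Proof.* *Step 1: a tile.* For small $\gamma\ge0$ let
$$W_\gamma=\mathcal T\cup\operatorname{conv}\{(\tfrac12,0),(0,\tfrac12),(1+\gamma,1+\gamma)\}\subset[0,1+\gamma]^2 .$$
The hull of $k$ points that are $1$-admissible splits into at least $k-2$ triangles, so it has area at least $(k-2)/2$. Thus $W_\gamma$ holds at most four such points.

If it holds four, their hull has area at least $1$. For small $\gamma$, each of the four corner triangles of the square with legs $\frac1{10}$ must then contain one of them. Three of these corner triangles meet $W_\gamma$ only within $\mathcal T$. So three of the points lie in $\mathcal T$, and they must be its vertices. The possible fourth points are exactly those of $W_\gamma\cap[1,1+\gamma]^2$. This set contains the ball of radius $\gamma/10$ about $(1+\frac\gamma2,1+\frac\gamma2)$.

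*Step 2: placing the tiles.* Choose a rational point $O$ on no line through two skeleton points. Put $\gamma_j=\delta^3$ for sites and $\gamma_j=0$ for pins. For rational $o_j\in(\frac14,\frac12)$ and $\kappa_j$, let $\Psi_j$ be the affine map with
$$(o_j,o_j)\mapsto O,\qquad (1+\tfrac{\gamma_j}2,1+\tfrac{\gamma_j}2)\mapsto a_j,$$
whose linear part sends $(1,-1)$ to $\kappa_j(a_j-O)+\nu_j(a_j-O)^\perp$. Here $\nu_j=O(\delta)$ is chosen so that $|\det\Psi_j|=\delta$.

As $\rho\to0$, the images of the vertices of $\mathcal T$ tend to the points $O+s(c_j-O)$ with
$$s=s_j:=-\frac{o_j}{1-o_j}\qquad\text{and}\qquad s=\frac{1+s_j\pm\kappa_j}2 .$$
For $j=1,\dots,N$ in turn, choose $o_j$ and then $\kappa_j$ so that these three limit points differ from one another, from $O$ and from $c_j$. Require also that they avoid every line through two skeleton points or earlier limit points, except the line $Oc_j$. A triple containing a limit point is then collinear only if all three of its points belong to the same $j$.

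Let $R=\bigcup_j\Psi_j(W_{\gamma_j})$, and let $E$ consist of the vertices of the triangles $\Psi_j(\mathcal T)$. As a union of triangles with the common interior point $O$, the set $R$ is a star-shaped simple polygon.

*Step 3: counting.* A $\delta$-admissible set of $4N$ points has exactly four in each tile. By Step 1 it consists of $E$ and one point within $O(\gamma_j)$ of each $a_j$, and the latter points form a solution. Conversely, take a solution. For each site, $\Psi_j^{-1}(p_j)$ lies within $O(\delta^4)\le\gamma_j/10$ of $\Psi_j^{-1}(a_j)$, so $p_j$ is a possible fourth point of its tile. The remaining triples are close to fixed non-collinear ones. ∎

## 3 Encoding Polynomial Systems

**Lemma 4 (Normal form).** *Let $S\subset\mathbb R^k$ be a bounded set defined by finitely many inequalities $f\ge0$ with integer polynomials $f$. There is a system in the constants $t_0=0$, $t_1=\varepsilon$ and variables $t_2,t_3,\dots$, with constraints*
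$$t_i+t_j+t_l=0,\qquad t_i+t_j+t_it_j=0,\qquad t_i\ge0\ \ (i\ge2),$$
*each involving distinct indices, that has the following property. For all small $\varepsilon>0$, its real solution set is homeomorphic to $S$ and all its solutions are $O(\varepsilon)$. For the sets in* (E), *the system is computable in polynomial time and the implied constants are absolute.*

*Proof.* Constraints of the first kind let fresh variables hold negatives, copies, sums and halves of earlier values, and they can equate two values. The second kind provides $\iota(t)=-t/(1+t)$. Squares are then available, because
$$\iota\Big(\frac{\iota(t)+\iota(-t)}2\Big)=\iota\Big(\frac{t^2}{1-t^2}\Big)=-t^2 .$$
Evaluate the polynomials step by step from the coordinates and $1$, representing each intermediate value $x$ by $t_x=\varepsilon x$. A product $xy=w$ becomes $t_xt_y=t_wt_1$, that is,
$$(t_x+t_y)^2-(t_x-t_y)^2=(t_w+t_1)^2-(t_w-t_1)^2 .$$
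Finally, require the values of the polynomials to be nonnegative. Every real solution yields a point of $S$. For small $\varepsilon$, every point of $S$ extends uniquely and continuously to a solution, whose entries are $O(\varepsilon)$. ∎

**Proposition 5 (Local universality).** *For $S$ as in Lemma 4 there is a rational skeleton with the following property. For every small rational $\delta>0$, some centred local problem with rational data is $O(\delta)$-close to it and has a solution set homeomorphic to $S$. Every solution contains a triple with $|D|=\delta$.*

*Proof.* *Step 1: gates and wires.* A *slider* is a site together with a vertical or horizontal line through it, its *track*. For each variable $t_i$ take a vertical slider $V_i$, whose displacement along the track represents $t_i$. For $t_0,t_1$ take pins $V_0,V_1$. For each equation and each sign $\sigma=\pm1$, take a translate of one of the following gates.

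- For $t_i+t_j+t_l=0$: vertical sliders $G_1,G_2,G_3$ at $(-1,0),(0,0),(1,0)$, wired to $V_i,V_j,V_l$ with ratios $2,-1,2$.
- For $t_i+t_j+t_it_j=0$: a horizontal slider $H=(0,0)$, pins $X=(1,1)$ and $X'=(-1,1)$, and vertical sliders $G=(2,2)$ and $G'=(-2,2)$, wired to $V_i,V_j$ with ratio $\frac12$.

A *wire* of ratio $\kappa$ between $V$ and a gate slider $G$ is the pin $Z=(\kappa V-G)/(\kappa-1)$. Write $t,g,h$ for the displacements of $V,G,H$ along their tracks. The *critical* triples and their determinants are
$$\begin{aligned}
D(Z,V,G)&=(x_V-x_Z)(g-\kappa t),& D(G_1,G_2,G_3)&=g_1-2g_2+g_3,\\
D(X,H,G)&=h(1+g)-g,& D(X',H,G')&=h(1+g')+g' .
\end{aligned}\tag{1}$$

*Step 2: general position.* Call the tracks and the horizontal lines through the $V_i$ *guide lines*. We choose the $V_i$ and the translation vectors of the gates so that all points are distinct, no guide line contains a second point, and only critical triples are collinear.

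Each point is a constant plus an affine combination of the vectors being chosen. The support of its coefficient vector is one variable, one gate, or, for a wire, one of each. The first two requirements therefore hold generically. For the third, consider the coefficient vectors of a triple.

- If they are affinely independent, or exactly two coincide, the triple is generically non-collinear.
- If all three coincide, the triple lies in one gate and is checked directly.
- Otherwise they are distinct and affinely dependent, so each index in one support occurs in a second. The wires form a simple bipartite graph, so the triple consists of some $V$, a wire $Z$ at $V$, and a point of the gate of $Z$. It is generically collinear only if that point is the slider wired by $Z$.

Thus polynomially many nonzero polynomials of degree at most two must not vanish. We achieve this by fixing their arguments one at a time.

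For every slider $c$ with unit track direction $e$, now add four *rail pins* $c+ke,\dots,c+(k+3)e$. For every constraint $t_i\ge0$, add two *stop pins* $V_i+(k,0)$ and $V_i+(k+1,0)$. Choose the integers $k\ge1$ successively, so that the new pins avoid all guide lines and all lines through two earlier points, apart from their own guide line. This completes the skeleton. Its collinear triples are critical or lie on a guide line.

*Step 3: perturbation.* Each expression $f$ in (1) will be assigned a sign $s$ in Step 4. Move $G_1$ vertically, and move $G,G'$ horizontally, each by the $s\delta$ of its triple within the gate. Recompute each wire pin from the moved slider, and then raise it by $s\delta/(x_G-x_V)$. Every critical determinant now equals $s\delta+f$ exactly.

Carry the rail pins along with their sliders. Then shift the first two by $-\delta$ and the last two by $\delta$, perpendicular to the track. Lower the stop pins by $\delta$. Finally, displace the pin $V_1$ upwards by $t_1=\varepsilon:=\delta^6$. These positions define the local problem.

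In a solution, the displacement $u$ of a slider perpendicular to its track satisfies $|u|\le\delta^2$ and $|u\pm\delta|\ge\delta$. So $u=0$, and two rail triples have $|D|=\delta$. The other triples along that track have $|D|\ge2\delta$. The stop pins give $|t_i+\delta|\ge\delta$, that is, $t_i\ge0$. As $f=O(\delta^2)$, a critical triple has $|D|\ge\delta$ exactly when $sf\ge0$. All other triples have $|D|>\delta$ automatically.

*Step 4: the signs.* In a gate of the first kind with sign $\sigma$, choose the signs so that the conditions read
$$\sigma(2t_i-g_1),\quad\sigma(g_2+t_j),\quad\sigma(2t_l-g_3),\quad\sigma(g_1-2g_2+g_3)\ \ge0 .$$
Adding these with weights $1,2,1,1$ gives $\sigma(t_i+t_j+t_l)\ge0$. In a gate of the second kind require
$$\sigma(\tfrac12t_i-g),\quad\sigma(\tfrac12t_j-g'),\quad\sigma\big(g-h(1+g)\big),\quad\sigma\big(g'+h(1+g')\big)\ \ge0 .$$
With the increasing function $\psi(x)=x/(1+x)$, these say
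$$\sigma\psi(t_i/2)\ge\sigma\psi(g)\ge\sigma h\ge-\sigma\psi(g')\ge-\sigma\psi(t_j/2),$$
and so $\sigma(t_i+t_j+t_it_j)\ge0$.

Both signs $\sigma$ occur. Hence all equations hold, all gate inequalities are tight, and the gate displacements are continuous functions of $t$. Conversely, every solution of the system in Lemma 4 gives a solution of the local problem in this way. All displacements are $O(\delta^6)$, so the problem is centred. ∎

*Proof of Theorem 1(a),(b) for* (T) *and* (R). After triangulating $R$, both decision problems are existential formulas of polynomial size. Combine Proposition 5 with Proposition 2 or 3. The resulting instance reaches the threshold $\delta'/2$ or $\delta/2$ if and only if $S\neq\emptyset$. In that case the threshold is the optimum, and the optimal configurations are a continuous injective image of the compact set $S$. Now apply (E) and (S). ∎

## 4 Optimal Values

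Rails work only at one exact threshold, which must be rational if the pins are. To reach an irrational value we use a chain of points in which every constraint tightens as the threshold grows. The chain evaluates a minimal polynomial by Horner's scheme.

**Proposition 6 (A chain with algebraic optimum).** *Let $\alpha$ be an irrational real algebraic number. There are a skeleton and an integer $B>0$ such that, for every rational $r<\alpha$ close to $\alpha$, some local problem with $\delta=(\alpha-r)/B$ has $(a_1,\dots,a_N)$ as its only solution. Moreover, $a_j\to c_j$ as $r\to\alpha$, the triples that are collinear in the skeleton have $|D|=\delta$, and each pin lies in exactly one of these triples.*

*Proof.* Let $\beta=1/\alpha$ have minimal polynomial $P$, of degree $k\ge2$.

*Step 1: a Horner scheme with equal signs.* Put $m_k=P$. For $i=k,\dots,1$, choose a rational $v_i\ne0$, set $\mu_i=m_i(v_i)$ and $g_i(v)=1-v/v_i$, and define $m_{i-1}\in\mathbb Q[v]$ by
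$$m_i-\mu_i=g_i\,(m_{i-1}-\mu_i).\tag{2}$$
Then $\deg m_i=i$ and $m_0=P(0)$. With the secant slope $d_i=(m_i(\beta)-\mu_i)/(\beta-v_i)$, differentiation gives
$$m_i'(\beta)=g_i(\beta)\,m_{i-1}'(\beta)+d_i .\tag{3}$$
For $i\ge2$, the polynomials $m_i'$ and $m_i''$ are nonzero of degree less than $k$, so neither vanishes at $\beta$. Taking $v_i$ near $\beta$ and on the appropriate side, we obtain $0<d_i/m_i'(\beta)<1$. For $i=1$ we have $d_1=m_1'$. We also make the $\mu_i$ distinct and different from $0$ and $P(0)$.

From now on, $m_i$ and $g_i$ denote values at $\beta$. The numbers $m_1,\dots,m_{k-1}$ are irrational and distinct, and $m_k=0$. So all the $m_i$ and $\mu_i$ are distinct. Put $\Gamma_i=g_{i+1}\cdots g_k$. By (3) and downward induction,
$$\Gamma_1d_1,\dots,\Gamma_kd_k\ \text{ all have the sign of }P'(\beta).\tag{4}$$

*Step 2: a path.* For nonzero rationals $b_0,\dots,b_{k+1}$, put $X_0=(0,0)$ and
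$$X_i=X_{i-1}-\frac{b_i}{v_i}(1,\mu_i),\qquad Q_i=X_i+b_i\alpha\,(1,m_i)\qquad(1\le i\le k).$$
Put also $Q_0=b_0(1,m_0)$ and $Q_{k+1}=X_k+b_{k+1}(1,0)$. The sites are $Q_1,\dots,Q_k$. The other points are rational and serve as pins. By (2), $Q_i-X_{i-1}=b_i\alpha g_i(1,m_{i-1})$. Hence $Q_i,X_i,Q_{i+1}$ lie on a line of slope $m_i$ for $0\le i\le k$.

Along the path $Q_0,X_0,Q_1,\dots,X_k,Q_{k+1}$, the difference of two points is a sum $\sum b_ju_j$ over an interval of indices, where $u_j\ne0$ has slope $\mu_j$, $m_{j-1}$ or $m_j$. For three points in path order, the two successive differences share at most one index. Their determinant therefore vanishes identically in $b$ only if all the slopes involved coincide, which happens only for $Q_i,X_i,Q_{i+1}$. Fix generic $b_j$, so that these are the only collinear triples and all abscissae are distinct.

*Step 3: monotonicity.* Let the sites vary near these positions. Put
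$$\xi_i=(x_{Q_i}-x_{X_i})/b_i,\qquad D_i=D(X_i,Q_i,Q_{i+1}),$$
and let $m_i^-,m_i^+$ be the slopes of $X_iQ_i$ and $X_iQ_{i+1}$. Then $m_0^-=m_0$ and $m_k^+=0$, and
$$m_i^+=m_i^-+\frac{D_i}{w_i},\qquad m_i^-=\mu_i+\Big(1-\frac1{v_i\xi_i}\Big)(m_{i-1}^+-\mu_i),\tag{5}$$
where $w_i=(x_{Q_i}-x_{X_i})(x_{Q_{i+1}}-x_{X_i})\ne0$ depends only on $\xi$.

Thus $\xi_1,\dots,\xi_k,D_0,\dots,D_{k-1}$ are local coordinates for the sites, and $D_k$ is a smooth function of them. At the path, where $\xi_i=\alpha$ and $D_i=0$, (5) gives
$$\frac{\partial D_k}{\partial D_i}=-\frac{w_k\Gamma_i}{w_i}\ne0,\qquad \frac{\partial D_k}{\partial\xi_i}=\beta^2w_k\Gamma_id_i .$$
By (4), we can choose signs $\sigma_0,\dots,\sigma_k$ such that
$$\sigma_kD_k\ \text{ is strictly decreasing in each }\xi_i\text{ and in each }\sigma_iD_i\ (i<k).\tag{6}$$
This holds on a fixed box in these coordinates, and it persists under small changes of the $\mu_i$.

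*Step 4: closing the chain exactly.* Let $\delta\in\mathbb Q(\alpha)$. Replace $\mu_i$ by $\mu_i+\lambda_i$ in the definition of the pins, which moves them vertically. By (5), a configuration with all $\xi_i=\alpha$ and all $D_i=\sigma_i\delta$ exists if and only if
$$\sum_{i=1}^k\frac{\beta\,\Gamma_i}{v_i}\,\lambda_i+\delta\sum_{i=0}^k\frac{\sigma_i\Gamma_i}{w_i}=0 .$$
All coefficients lie in $\mathbb Q(\alpha)$. The numbers $\Gamma_1,\dots,\Gamma_k$ are polynomials in $\beta$ of degrees $k-1,\dots,0$, so they form a basis of this field over $\mathbb Q$. Hence there is a unique *rational* solution $\lambda=\Lambda(\delta)$, and $\Lambda$ is $\mathbb Q$-linear.

For $\delta=(\alpha-r)/B$ we get $\lambda=(\Lambda(\alpha)-r\Lambda(1))/B$. This converges as $r\to\alpha$ and is uniformly $O(1/B)$. Fix $B$ so large that (6) and the general position of Step 2 persist, also in the limit.

*Step 5: walls.* For $1\le i\le k$, add two pins on the line $x=x_{X_i}+b_ir$, at distance $1/(B|b_i|)$ from each other and at rational heights independent of $r$. Together with $Q_i$ they give $|D|=|\xi_i-r|/B$, which equals $\delta$ at $\xi_i=\alpha$.

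Let $(a_j)$ be the resulting configuration, and let the skeleton be its limit as $r\to\alpha$. For generic heights, the only collinear triples of the skeleton are the $k$ wall triples and the $k+1$ chain triples. So $(a_j)$ is $\delta$-admissible for $r$ near $\alpha$.

In any solution, these $2k+1$ determinants differ from their values at $(a_j)$ by $O(\delta^2)$ and keep their signs. Therefore $\xi_i\ge\alpha$ and $\sigma_iD_i\ge\delta$ for all $i$. By (6), equality holds throughout, and the solution is $(a_j)$. ∎

*Proof of Theorem 1(c) for* (T) *and* (R). Rational $\alpha$ is covered by (b). For irrational $\alpha$, Propositions 2 and 6 give an instance of (T) with $\Delta=|\det\varphi|(\alpha-r)/(2B)$. It remains to build a polygon from the same local problem. Call its $2k+1$ nearly collinear triples *critical*, and orient them so that their determinants equal $+\delta$.

*Step 1: a comb.* Choose a direction $e$ parallel to no line through two skeleton points. For a pin $c_j$, let $e_j=\pm e$ be the direction in which moving it increases the determinant of its critical triple. For a site let $e_j=e$.

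Regard $e$ as vertical. Take two segments, one passing above the whole skeleton and one below it, that cross far to the side. Each ray from $c_j$ in direction $-e_j$ crosses exactly one of them; cut it off just beyond the crossing. The crossing graph of these $N+2$ segments is a tree.

Mark the endpoints and one interior point of each segment. Adjust the marks other than the $c_j$ one at a time along their lines, so that a triple containing such a mark is collinear only if it lies on one segment.

*Step 2: thickening.* Fix $r$ close to $\alpha$. Replace each $c_j$ by $a_j$, and move each interior mark slightly sideways so that the three marks of each segment span a triangle with $|D|=\delta$. The $n=3(N+2)$ vertices form a $\delta$-admissible set.

Enlarge each triangle very slightly to a rational one, keeping the vertex $a_j$ when it is a pin, and let $R$ be the union. Two triangles meet only if their segments cross, and then their interiors overlap. The triangles are convex and the crossing graph is a tree, so $R$ is a simple polygon. By construction $\Delta\ge\delta/2$.

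*Step 3: the upper bound.* Suppose that $n$ points of $R$ have $|D|>\delta$ for all triples. A triangle of area less than $\delta$ holds at most three of them, so each of our triangles holds exactly three. By compactness, these three tend to its vertices as the enlargement tends to zero. We may thus assume that for each $j$ one of the points, $p_j$, lies in the triangle at $a_j$ and within $\delta^2$ of $a_j$.

For a pin, $p_j-a_j$ lies in a narrow cone about $-e_j$. Replacing $p_j$ by $a_j$ therefore does not decrease the determinant of its only critical triple. Doing so for one pin after another yields a solution of the local problem whose critical determinants all exceed $\delta$. This contradicts Proposition 6, so $\Delta=\delta/2$. ∎

## 5 Convex Polytopes

**Proposition 7 (Polynomial optimization with $d+2$ points).** *Let $f\in\mathbb Q[x_1,\dots,x_k]$, and let $J=I_1\times\dots\times I_k$ be a compact rational box. There is an instance of* (K) *with $\Delta=1+q\max_Jf$, where $q>0$ is rational, whose set of optimal configurations is homeomorphic to the set of maximizers of $f$ on $J$. For $f$ of bounded degree, it is computable in polynomial time.*

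*Proof.* Constants in this proof may depend on $f$ and $J$, but not on the small parameters $h$ and $\varepsilon$.

*Step 1: a matrix.* Put $x_0=1$ and $I_0=\{1\}$. Write
$$f=\sum_\mu c_\mu x_{i(\mu,1)}\cdots x_{i(\mu,r)}$$
with a common $r\ge1$, allowing zero coefficients so that every variable occurs. Take a node $0$, with $i(0)=0$, and for each $\mu$ a directed cycle $0\to(\mu,1)\to\dots\to(\mu,r)\to0$. Call these nodes *cycle nodes*. Add a *sink* $j^*$ for each cycle node $j$, and a *source* for each of $x_0,\dots,x_k$. Give all these nodes the sign $\sigma_j=1$, and add equally many nodes with $\sigma_j=-1$. Let $n$ be the total number of nodes, and put $d=n-2$.

With $e_j$ the unit vectors of $\mathbb R^n$, define
$$u_0=(-1)^r\sum_\mu c_\mu\,(e_{(\mu,1)}-e_{0^*}),\qquad u_j=e_{\mathrm{next}(j)}-e_{j^*}\quad\text{for the other cycle nodes}.$$
The source of $x_i$ gets the vector $-\sum u_j$, summed over the cycle nodes with $i(j)=i$. All remaining nodes get the zero vector.

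A cycle node carries a parameter $y_j\in I_{i(j)}$, and the source of $x_i$ carries the parameter $y_j=x_i\in I_i$. For rational $\varepsilon>0$, let $A=A(y)$ be the matrix with columns $\varepsilon y_ju_j$. Then $\mathbf 1^{\mathsf T}A=\sigma^{\mathsf T}A=0$. Source rows and sink columns vanish, and all cycles pass through $0$, so
$$\det(I+A)=1+\varepsilon^{r+1}\sum_\mu c_\mu y_{(\mu,1)}\cdots y_{(\mu,r)} .$$
Moreover, $A\sigma=\varepsilon\sum(y_j-x_{i(j)})u_j$, summed over the cycle nodes $j\ne0$. Its entry at $j^*$ is $-\varepsilon(y_j-x_{i(j)})$. Thus $A\sigma=0$ exactly when $y_j=x_{i(j)}$ for all cycle nodes. With $w=1+\varepsilon^{r+1}\max_Jf$, we obtain
$$\det(I+A)\le w+O(\varepsilon\|A\sigma\|).\tag{7}$$

*Step 2: the polytope.* Choose rational points $v_1,\dots,v_n\in\mathbb R^d$ whose only affine dependence, up to scaling, is $\sigma$, and let $K_0$ be their hull. Their $n$ simplices have equal volume, which we normalize to $1$.

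A matrix $M$ with column sums $1$ describes the points $p_j=\sum_iM_{ij}v_i$. For $M$ near $I$, the simplex omitting $p_j$ has volume
$$W_j=\sigma_j(\operatorname{adj}(M)\sigma)_j .\tag{8}$$
To see this, let $V$ have columns $(v_i,1)$. Then $\det\binom{V}{a^{\mathsf T}}=\pm d!\,a^{\mathsf T}\sigma$ for all $a$, and hence $\det\binom{VM}{a^{\mathsf T}}=\pm d!\det(M)\,a^{\mathsf T}M^{-1}\sigma$.

As $y_j$ varies, the $j$-th column of $I+A$ describes a segment or point $Z_j$ near $v_j$. Let $K=\operatorname{conv}\bigcup_jZ_j$. If $A\sigma=0$, then by (8) all volumes for $M=I+A$ equal $1+\varepsilon^{r+1}f(x)$. So each maximizer $x$ gives a configuration of value $w$, and this assignment is continuous and injective. We show that every configuration $p$ in $K$ with all volumes at least $w$ arises in this way.

*Step 3: localization.* The simplices of $d+2$ points in general position form two triangulations of their hull. Hence $\operatorname{vol}\operatorname{conv}p\ge w\operatorname{vol}K_0$. Both $K$ and $K_0$ lie in a homothetic copy of $K_0$ of ratio $1+O(\varepsilon)$. If $\varepsilon$ is small compared with $h^d$, comparing volumes shows that $\operatorname{conv}p$ meets $v_j+h(K_0-v_j)$ for every $j$.

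Let $\ell_j$ be the affine function equal to $1$ at $v_j$, to $0$ at the other $v_i$ of the same sign, and to $2/n\le\frac12$ at those of the opposite sign. Some point $p_j$ of the configuration has $\ell_j(p_j)\ge1-h$. Writing $p_j=\sum_i\lambda_{ij}z_{ij}$ as a convex combination of points $z_{ij}\in Z_i$, we get $1-\lambda_{jj}\le2h+O(\varepsilon)$. In particular $p_j$ is near $v_j$, so the $p_j$ are distinct and exhaust $p$.

Let $y_j$ be the parameter of $z_{jj}$, and put $s=\sum_{i\ne j}\lambda_{ij}=O(h+\varepsilon)$. Then $p$ is described by $M=I+A+E$, where the $j$-th column of $E$ is $\sum_{i\ne j}\lambda_{ij}(e_i-e_j+O(\varepsilon))$.

*Step 4: the mean volume.* By (8), the mean of the $W_j$ is $\Phi(M)=\frac1n\sigma^{\mathsf T}\operatorname{adj}(M)\sigma$. Since $\sigma^{\mathsf T}A=0$, we have $\Phi(I+A)=\det(I+A)$. The derivative of $\Phi$ at $I$ in direction $(e_i-e_j)e_j^{\mathsf T}$ is $-1+(1-\sigma_i\sigma_j)/n\le-\frac12$. So for small $h$ and $\varepsilon$,
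$$\Phi(M)\le\det(I+A)-s/4 .\tag{9}$$
Put $g=\Phi(M)-w\ge0$. All $W_j$ lie in $[w,w+ng]$, so the identity $M\operatorname{adj}(M)\sigma=\det(M)\sigma$ gives
$$wA\sigma=(\det M-w)\sigma+O(g+s).$$
As $A\sigma$ is orthogonal to $\sigma$, it follows that $\|A\sigma\|=O(g+s)$. Now (7) and (9) yield
$$g+s/4=O(\varepsilon(g+s)).$$
For small $\varepsilon$ this forces $g=s=0$. Hence $E=0$, $A\sigma=0$ and $f(x)=\max_Jf$, as required.

For bounded degree, $n$ is polynomial in the input length $L$, and all implied constants are at most $2^{\operatorname{poly}(L)}$. So $h$, and then $\varepsilon$, can be chosen of polynomial bit length. ∎

*Proof of Theorem 1 for* (K). Determinants have arithmetic circuits of polynomial size, so the decision problem lies in $\exists\mathbb R$. For (a) and (b), let $-f$ be the sum of the squared residuals of the equations in (E) or (S), on the box given there. Then $\Delta\ge1$ exactly when the equations have a solution. In that case $\Delta=1$, and the maximizers are the solutions.

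For (c), let $P$ be the minimal polynomial of $\alpha$, and choose $u\in\mathbb Q[x]$ with $u(\alpha)=-1/P'(\alpha)$. For a large integer $c$, the polynomial $f=x+uP-cP^2$ satisfies $f(\alpha)=\alpha$, $f'(\alpha)=0$ and $f''(\alpha)<0$. Its maximum on a short rational interval about $\alpha$ is therefore $\alpha$. ∎

## 6 Conclusion and Outlook

Once points may be prescribed, the polygon may be non-convex, or the dimension may grow, Heilbronn's problem is as hard as solving arbitrary real polynomial systems. In these settings the two phenomena observed in [11], families of optima and non-solvable Galois groups, extend to every compact semialgebraic set and every real number field.

Theorem 1 says nothing about the classical numbers $\Delta_n^\triangle$, the optima for $n$ free points in $\mathcal T$. For hardness, some input besides $n$ is needed. With $n$ in unary, the question whether $\Delta_n^\triangle\ge\delta$ lies in P/poly: for inputs of length $L$, take as advice, for each $n\le L$, the largest rational of length at most $L$ not exceeding $\Delta_n^\triangle$. So this question is not NP-hard unless the polynomial hierarchy collapses [8].

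We leave open whether part (c) holds for star-shaped polygons, whether any part holds for convex polygons without prescribed points, and whether the degrees of the numbers $\Delta_n^\triangle$ are unbounded.

## References

1. M. Abrahamsen, A. Adamaszek, T. Miltzow: The art gallery problem is $\exists\mathbb R$-complete. J. ACM 69 (2022), Article 4.
2. M. Abrahamsen, T. Miltzow, N. Seiferth: Framework for $\exists\mathbb R$-completeness of two-dimensional packing problems. Proc. FOCS (2020).
3. J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry. Springer (1998).
4. L. Chen, Z. Zeng, W. Zhou: An upper bound of Heilbronn number for eight points in triangles. J. Comb. Optim. 28 (2014).
5. A. Cohen, C. Pohoata, D. Zakharov: Lower bounds for incidences. Invent. Math. 240 (2025).
6. M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer: On largest volume simplices and sub-determinants. arXiv:1406.3512.
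7. V. Froese, I. Kanj, A. Nichterlein, R. Niedermeier: Finding points in general position. Int. J. Comput. Geom. Appl. 27 (2017).
8. R. M. Karp, R. J. Lipton: Some connections between nonuniform and uniform complexity classes. Proc. STOC (1980).
9. N. E. Mnëv: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. Lecture Notes in Math. 1346, Springer (1988).
10. OpenAI: A power improvement in the Heilbronn triangle lower bound. Preprint, github.com/openai/math (2026).
11. N. Sudermann-Merx: Heilbronn's problem in the unit triangle: certified optimal configurations for $n\le8$. arXiv:2607.15021.
12. N. Sudermann-Merx: From global optimization to exact coordinates: Heilbronn's triangle problem on the unit square using mixed-integer nonlinear optimization. arXiv:2603.11107.
13. N. Sudermann-Merx, T. Stead: A record-winning optimization algorithm for the Heilbronn triangle problem with AI assistance. arXiv:2611.38364.
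14. D. Trela: KKT stresses, affine moments, and separator flux in the Heilbronn triangle problem. arXiv:2609.25035.
15. L. G. Valiant: Completeness classes in algebra. Proc. STOC (1979).
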